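# Risk-averse Markov programming by successive approximation of weights: the price of memoryless strategies

Claude

*Autonomous unpublished manuscript*

**Summary.** We ask how much is lost by forgetting the past when a Markov decision process is judged by a risk measure of its total cost $C$. The state space is countable, the decision sets are finite and the costs are nonnegative. For each $r\ge1$, a weight function computed by successive approximations yields a stationary strategy whose cost has $L^r$-norm at most $\int_0^\infty \mathbb P(C>x)^{1/r}dx$. Here $\mathbb P$ belongs to any history-dependent strategy with the same initial state. For every $r$ and every prescribed cost distribution, this guarantee is best possible over all models within a factor $4e$, even if randomized time-dependent Markov strategies are admitted. For the conditional value-at-risk at level $\alpha\to0$, the worst-case loss factor is $(1+o(1))\ln(1/\alpha)/\ln\ln(1/\alpha)$, for stationary and for Markov strategies alike.

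## 1. Introduction

A *model* has a finite or countable state space $\mathcal S$ and a finite nonempty set of decisions in each state. Decision $k$ in state $i$ costs $c_i^k\in[0,\infty)$ and leads to state $j$ with probability $p_{ij}^k$. With the remaining probability $1-\sum_jp_{ij}^k$ the system fades and incurs no further cost. We write $C_n$ for the cost of the first $n$ steps and $C=\lim C_n\le\infty$ for the total cost.

A *strategy* $s$ may randomize and may use the whole history. A *Markov strategy* may randomize, but uses only the present state and the time. A *policy* $f$ assigns one decision to each state, and we identify it with the *stationary strategy* that always applies it. Probabilities and expectations for initial state $i$ are denoted by $\mathbb P_i^s$ and $\mathbb E_i^s$.

For the expected cost, memory is of no use. Markov strategies reproduce the one-dimensional distributions of any strategy (Derman and Strauch [3]), and some stationary strategy is optimal (Strauch [12]). Wessels [15] showed how nearly optimal stationary strategies can be computed when the rewards are unbounded. His hypothesis is a weight function for which all transition matrices contract. He also observed that such a weight exists if the system fades uniformly under all strategies, and van Hee and Wessels [5] developed this link between weights and lifetime distributions.

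With unbounded costs the expectation is often an inadequate criterion. We consider instead tail probabilities, the moments
$$M_r(i,s):=(\mathbb E_i^sC^r)^{1/r},\qquad 1\le r<\infty,$$
and the conditional value-at-risk (Rockafellar and Uryasev [10])
$$R_\alpha(i,s):=\min_{z\ge0}\Big\{z+\frac1\alpha\,\mathbb E_i^s(C-z)^+\Big\}=\int_0^\infty\min\Big\{1,\frac{\mathbb P_i^s(C>x)}{\alpha}\Big\}dx,\qquad 0<\alpha<1 .$$
For such criteria an optimal strategy must in general remember the cost incurred so far. We determine how much this memory can be worth.

* *Moments.* One policy $f$ satisfies, for all states $i$ and all strategies $s$,
$$M_r(i,f)\le\int_0^\infty \mathbb P_i^s(C>x)^{1/r}dx \tag{1}$$
(theorem 1). Conversely, for every tail function $\gamma$ there are models in which some strategy has tail at most $\gamma$, while all Markov strategies have $M_r$ at least about $(4e)^{-1}\int\gamma^{1/r}$ (theorem 4). In particular, a finite second moment may be attainable with memory and by no Markov strategy.
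* *Conditional value-at-risk.* The largest possible ratio between the stationary optimum and the true optimum is $(1+o(1))\ln(1/\alpha)/\ln\ln(1/\alpha)$ as $\alpha\to0$. The same holds for the Markov optimum (theorems 2 and 5).
* *Tail probabilities.* If some strategy exceeds a budget $x$ with probability at most $q$, then for each $\lambda>1$ some policy reaches $\lambda x$ with probability at most $2q^{1-1/\lambda}$. This is sharp within the factor 2 as $\lambda$ increases to an integer (theorems 3 and 5).

Exact solutions on a state space enlarged with the accumulated cost are given by Bäuerle and Ott [1] and by Bäuerle and Rieder [2]. Stationary strategies suffice for exponential criteria (Howard and Matheson [6]) and, in finite transient models, for the entropic value-at-risk (Su, Petrik and Grand-Clément [13]). Marthe, Garivier and Vernade [9] show that exact dynamic programming on the original states is essentially confined to linear and exponential utilities. The closest quantitative work is that of Iancu, Petrik and Subramanian [7], who compare static with nested risk measures on a given scenario tree. We know of no earlier bounds for our three criteria that are independent of the model, apart from elementary ones such as the factor $1/\alpha$ obtained by minimizing the mean.

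Our method turns the weight of [15] from a hypothesis into the unknown of the iteration. The operators are recursive certainty equivalents in the sense of Kreps and Porteus [8]; compare Ruszczyński [11]. They are set up in section 2, and section 3 derives the upper bounds. Section 4 contains the lower bounds. These rest on a device that a strategy with memory can enter and leave cheaply, while a Markov strategy cannot, however it uses time and chance. Section 5 gives consequences and limitations.

## 2. Weights and operators

Let $I=[0,b]$ with $0<b\le\infty$. We call a family of maps $F_c:I\to I$, $c\ge0$, a *gauge* if it has the following properties.

**Assumptions.**

1. Each $F_c$ is continuous, nondecreasing and concave. If $b=\infty$, it is finite on $[0,\infty)$ and $F_c(\infty)=\infty$.
2. $F_0$ is the identity and $F_{c+d}=F_c\circ F_d$.
3. The function $\psi(c):=F_c(0)$ is continuous.

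The function $\psi$ is nondecreasing, because $\psi(c+d)=F_c(\psi(d))\ge\psi(c)$. Nondecreasing functions are extended to $\infty$ by their limits. For $v:\mathcal S\to I$ put
$$(L^kv)(i):=F_{c_i^k}\Big(\sum_jp_{ij}^kv(j)\Big),\qquad (L_fv)(i):=(L^{f(i)}v)(i),\qquad (Uv)(i):=\min_k\,(L^kv)(i).$$

**Lemma 1.**

a) The successive approximations $w_n:=U^n0$ increase to a function $w$, and there is a policy $f$ with $L_fw=Uw=w$.

b) If $L_fv\le v$, then $\mathbb E_i^f\psi(C)\le v(i)$ for all $i$.

**Proof.** a) The operator $U$ is monotone and $w_1\ge w_0$, so $w_n$ increases. By monotone convergence and continuity, $L^kw_n\uparrow L^kw$. An increasing limit commutes with a minimum over finitely many decisions. Hence $Uw=w$, and we let $f(i)$ attain the minimum.

b) We show by induction that $\mathbb E_i^f\psi(y+C_n)\le F_y(v(i))$ for all $i$ and all $y\ge0$. For $n=0$ this is monotonicity of $F_y$. Let $c$ and $p_j$ be the cost and the transition probabilities of the decision $f(i)$. The induction hypothesis and Jensen's inequality give
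$$\begin{aligned}\mathbb E_i^f\psi(y+C_{n+1})&\le\sum_jp_jF_{y+c}(v(j))+\Big(1-\sum_jp_j\Big)F_{y+c}(0)\\&\le F_{y+c}\Big(\sum_jp_jv(j)\Big)=F_y\big((L_fv)(i)\big)\le F_y(v(i)).\end{aligned}$$
Take $y=0$ and let $n\to\infty$. □

The concavity argument in b) is that of Douc, Fort, Moulines and Soulier [4, proposition 2.1]. We call $w$ the *weight* of the gauge, and a policy as in a) *greedy*. The next lemma bounds $w$ by the performance of an arbitrary strategy.

**Lemma 2.** Let $\varphi,A:[0,\infty)\to[0,\infty)$, where $\varphi$ is nondecreasing, $\varphi(0)=0$, and $A>0$ if $b=\infty$. Suppose that
$$\varphi(y)+A(y)F_c(v)\le\varphi(y+c)+A(y+c)\,v\qquad(y,c\ge0,\ v\in I).\tag{2}$$
Then $A(0)w(i)\le\mathbb E_i^s\varphi(C)$ for every state $i$ and every strategy $s$.

**Proof.** We show by induction that
$$\varphi(y)+A(y)w_n(i)\le\mathbb E_i^s\varphi(y+C_n)\qquad\text{for all } y,i,s.$$
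This is trivial for $n=0$. Condition on the first decision of $s$, and let $c$ and $p_j$ be its cost and transition probabilities. Since $w_{n+1}(i)\le F_c(\sum_jp_jw_n(j))$, inequality (2) gives
$$\varphi(y)+A(y)w_{n+1}(i)\le\sum_jp_j\big[\varphi(y+c)+A(y+c)w_n(j)\big]+\Big(1-\sum_jp_j\Big)\varphi(y+c).$$
Apply the induction hypothesis to the continuation of $s$ from each $j$, and average over the first decision. This completes the induction. Now take $y=0$, use $\varphi(C_n)\le\varphi(C)$, and let $n\to\infty$. □

## 3. Approximation by stationary strategies

**Theorem 1.** Let $1\le r<\infty$. Every model has a policy $f$ that satisfies (1) for all states $i$ and all strategies $s$.

**Proof.** On $I=[0,\infty]$ take $F_c(v):=(c+v^{1/r})^r$. Its derivative $(1+cv^{-1/r})^{r-1}$ is nonincreasing, so this is a gauge, with $\psi(c)=c^r$. By lemma 1, a greedy policy satisfies $M_r(i,f)^r\le w(i)$ for all $i$.

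Fix $i$ and $s$, and put $\gamma(x):=\mathbb P_i^s(C>x)$. We may assume $\int\gamma^{1/r}<\infty$. For $\varepsilon>0$ define
$$g(x):=\gamma(x)^{1/r}+\varepsilon e^{-x},\qquad G(y):=\int_y^\infty g,\qquad \varphi(y):=\int_0^yg^{1-r},\qquad A:=G^{1-r}.$$
Since $G(y)=\int_y^{y+c}g+G(y+c)$, Hölder's inequality gives
$$(c+v^{1/r})^r\le G(y)^{r-1}\Big(\int_y^{y+c}g^{1-r}+G(y+c)^{1-r}v\Big).$$
This is (2). By lemma 2 and $\gamma\le g^r$,
$$G(0)^{1-r}w(i)\le\mathbb E_i^s\varphi(C)=\int_0^\infty\gamma\, g^{1-r}\le G(0).$$
Hence $w(i)^{1/r}\le G(0)=\int\gamma^{1/r}+\varepsilon$, and $\varepsilon$ is arbitrary. □

For $r=1$ this is Strauch's theorem. The right side of (1) is the Lorentz norm $L^{r,1}$ of $C$, known in insurance as the proportional hazards premium (Wang [14]).

**Remark.** Suppose all costs equal 1, so that $C$ is the lifetime. Wherever $w$ is finite, the equation $L_fw=w$ reads
$$\sum_jp_{ij}^{f(i)}w(j)=\rho(i)\,w(i),\qquad \rho(i):=\big(1-w(i)^{-1/r}\big)^r<1 .$$
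This is the contraction hypothesis of [15] with $\mu=1/w$, for one policy and with a radius depending on the state. It has been derived from the behaviour of one strategy per initial state.

**Theorem 2.** Let $0<\alpha<1$ and $\Lambda:=\ln(1/\alpha)-1+\alpha$. For every model and every state $i$ there is a policy $f$ with
$$R_\alpha(i,f)\le\min_{t>0}\Big\{\frac\Lambda t+e^t\Big\}\;\inf_sR_\alpha(i,s).$$

**Proof.** Put $R:=\inf_sR_\alpha(i,s)$. If $R=\infty$ there is nothing to prove. If $R=0$, the least expected cost is zero and theorem 1 with $r=1$ applies. Otherwise let $t$ attain the minimum and put $\theta:=t/R$.

Let $F_c$ be the flow of the differential equation $v'=\Phi(v):=\min\{1,\alpha+\theta v\}$, with $F_c(\infty)=\infty$. It is a limit of compositions of the concave nondecreasing maps $v\mapsto v+h\Phi(v)$, $h>0$, so it is a gauge. We have $\psi'(y)=\min\{1,\alpha e^{\theta y}\}$. Thus $\psi$ is convex and equals $y-\Lambda/\theta$ for large $y$, whence $\psi(y)\ge(y-\Lambda/\theta)^+$. By lemma 1, a greedy policy satisfies
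$$R_\alpha(i,f)\le\frac\Lambda\theta+\frac{w(i)}\alpha.\tag{3}$$

Take $s$ with $R_s:=R_\alpha(i,s)<\infty$. Let $z$ attain the minimum defining $R_s$, so that $z\le R_s$. Put $A(y):=e^{\theta\min\{y,z\}}$. Define $\varphi$ by $\varphi(0)=0$, $\varphi'=\alpha A$ on $(0,z)$ and $\varphi'=A$ on $(z,\infty)$. On both intervals
$$\varphi'(y)+A'(y)u\ge A(y)\Phi(u)\qquad(0\le u<\infty).$$
So for finite $v$ the function $h\mapsto\varphi(y+h)+A(y+h)F_{c-h}(v)$ is nondecreasing on $[0,c]$, which gives (2). By lemma 2,
$$w(i)\le e^{\theta z}\big(\alpha z+\mathbb E_i^s(C-z)^+\big)\le\alpha\, e^{\theta R_s}R_s .$$
Let $R_s\downarrow R$ and substitute in (3). □

The factor in theorem 2 is less than $4.74$ for $\alpha=0.05$ and less than $6.3$ for $\alpha=0.01$.

**Theorem 3.** Let $x>0$, $\lambda>1$ and $0<q<1$. Every model has a policy $f$ such that
$$\mathbb P_i^f(C\ge\lambda x)\le2q^{1-1/\lambda}$$
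at each state $i$ at which some strategy $s$ has $\mathbb P_i^s(C>x)\le q$.

**Proof.** Define $\theta$ by $e^{\theta x}=q^{-1/\lambda}$. On $I=[0,1-q]$ take the gauge $F_c(v):=\min\{1,e^{\theta c}(v+q)\}-q$. Then $\psi(y)+q=1$ for $y\ge\lambda x$. So a greedy policy has $\mathbb P_i^f(C\ge\lambda x)\le w(i)+q$.

For $y\le x$ put $A(y):=e^{\theta y}$ and $\varphi(y):=q(e^{\theta y}-1)$. For $y>x$ put $A(y):=0$ and $\varphi(y):=e^{\theta x}-q$. If $y>x$, then (2) is an equality. If $y\le x$, its left side is $e^{\theta y}\min\{1,e^{\theta c}(v+q)\}-q$. The second term of the minimum then gives (2) when $y+c\le x$, and the first term gives it otherwise. By lemma 2,
$$w(i)+q\le qe^{\theta x}+e^{\theta x}\,\mathbb P_i^s(C>x)\le2q^{1-1/\lambda}.\qquad\square$$

## 4. Lower bounds for Markov strategies

A policy cannot run through a loop once and then leave it. A Markov strategy can imitate this by tossing a coin or by watching the clock. We first remove both possibilities.

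A *valve* has parameters $a>0$, $0<\beta<1$, $\tau>0$, a depth $n$, and probabilities $\pi_1,\dots,\pi_n>0$. It is entered at $u_1$, and its exit is denoted by $u_0$. Its states are the following.

* The *waiting states* $u_1,\dots,u_n$ cost nothing and have two decisions, *in* and *out*. With probability $1-\pi_l$ the system stays in $u_l$. With probability $\pi_l$ the decision is carried out: *in* leads to $u_{l+1}$ and *out* leads to $z_l$.
* The *toll* $z_l$, $1\le l\le n$, costs $\tau/n$ and leads to $u_{l-1}$.
* The *core* $u_{n+1}$ costs $a$. From there the system returns to $u_n$ with probability $\beta$ and fades otherwise.

A strategy with memory can go in, visit the core once and go out, at a cost of at most $a+\tau$. A system that stays in the valve forever almost surely incurs infinite cost.

**Lemma 3.** Given $a,\beta,\tau$ and $B,\varepsilon>0$, one can choose $n,\pi_1,\dots,\pi_n$ so that the following holds for every Markov strategy and every time of entry. The probability that the system visits the core and then reaches the exit, at a cost of at most $B$ in the valve, is at most $\varepsilon$.

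We shall make each level much slower than the deeper ones. The moments at which a level acts then resemble a Poisson process. A strategy that is likely to start one hazardous descent from that level is therefore fairly likely to start two.

**Proof.** Take $n\ge16$ such that $\kappa:=1/n\le1-\beta$. Modify the valve by letting the system fade with probability $\kappa$ at each toll. A path in the event of the lemma passes at most $Bn/\tau$ tolls. The modification therefore multiplies its probability by at least $(1-1/n)^{Bn/\tau}\ge4^{-B/\tau}$. From now on we work in the modified valve.

An *$l$-excursion* starts in $u_l$ and ends when the system reaches $u_{l-1}$ or fades. Start from any state of such an excursion. With probability at least $\kappa\pi_l\cdots\pi_n$, the decisions are carried out without delay until a toll or the core is met, and the system fades there. This takes at most $n+1$ steps. Hence the expected remaining duration of an $l$-excursion is bounded by a number $T_l$ that depends only on $n,\pi_l,\dots,\pi_n$.

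For a Markov strategy and an $l$-excursion starting at time $t$, define

* $d_l(t)$, the probability that it ends by fading;
* $y_l(t)$, the probability that it visits the core and ends in $u_{l-1}$.

Clearly $d_l\ge\kappa$. We choose $\pi_n,\pi_{n-1},\dots,\pi_1$ in this order so that, for all Markov strategies and all $t$,
$$y_l(t)\le\delta_l\,d_l(t),\qquad \delta_l:=\frac\beta{1-\beta}\Big(1-\frac{\sqrt\kappa}4\Big)^{n+1-l}.\tag{4}$$
For $l=n+1$ we have $y_l=\beta$ and $d_l=1-\beta$, so (4) holds.

Assume (4) for $l+1$, and write $\pi=\pi_l$, $T=T_{l+1}$, $\delta=\delta_{l+1}$. Let $D(t)$ be the probability that the system, being in $u_l$ at time $t$, fades before reaching $z_l$. Then
$$d_l(t)=D(t)+\kappa(1-D(t)),\qquad |D(t+1)-D(t)|\le\pi.\tag{5}$$
The inequality holds because the system remains in $u_l$ with probability $1-\pi$.

Consider an $l$-excursion starting at $t_0$, and put $D:=D(t_0)$. For $t\ge t_0$ let $x_t$ be the probability that this excursion is in $u_l$ at time $t$ and in $u_{l+1}$ at time $t+1$. Put $g_t:=x_t\,d_{l+1}(t+1)$. Then
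$$\sum_tg_t=D,\qquad\sum_tx_t\le1/\kappa .$$
Let $\sigma$ be the first time $\ge t$ at which the excursion is in $u_l$, with $\sigma=\infty$ if there is none. We have $\mathbb E[\sigma-t;\sigma<\infty]\le T$. By the Markov property and (5),
$$\sum_{t'\ge t}g_{t'}=\mathbb E[D(\sigma);\sigma<\infty]\le D(t)+\pi T.\tag{6}$$

For the event counted by $y_l(t_0)$ to occur, an $(l+1)$-excursion starting at some time $t+1$ must visit the core and return to $u_l$, say at time $t^*$. After that the system must reach $z_l$. This last requirement has conditional probability $1-D(t^*)\le1-D(t)+\pi(t^*-t)$. Using the induction hypothesis and (6), we obtain
$$\begin{aligned}y_l(t_0)&\le\sum_tx_t\big[y_{l+1}(t+1)(1-D(t))+\pi(T+1)\big]\\&\le\delta\sum_tg_t\Big(1-\sum_{t'\ge t}g_{t'}+\pi T\Big)+\frac{\pi(T+1)}\kappa\\&\le\delta\Big(D-\frac{D^2}2\Big)+\pi(T+1)\Big(\delta+\frac1\kappa\Big).\end{aligned}\tag{7}$$

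Next we claim that $D-D^2/2\le(1-\sqrt\kappa/2)\,d_l(t_0)$. By (5) this is equivalent to
$$\frac{\sqrt\kappa}2\,D\le\frac{D^2}2+\kappa(1-D)\Big(1-\frac{\sqrt\kappa}2\Big).$$
If $D\ge\sqrt\kappa$, the first term on the right suffices. If $D<\sqrt\kappa\le\frac14$, the left side is at most $\kappa/2$ and the last term is at least $\frac{21}{32}\kappa$. This proves the claim.

Now choose $\pi$ so small that the last term of (7) is at most $\delta\kappa^{3/2}/4$. This choice does not depend on the strategy or on $t_0$. Since $d_l\ge\kappa$, we obtain (4) for $l$.

Finally, (4) gives $y_1(t)\le\frac\beta{1-\beta}e^{-\sqrt n/4}$. So in the original valve the probability in question is at most $4^{B/\tau}\frac\beta{1-\beta}e^{-\sqrt n/4}$, which is less than $\varepsilon$ for large $n$. □

We now place valves in series. Let numbers
$$a_1,\dots,a_m>0,\qquad \beta_1,\dots,\beta_{m-1}\in(0,1),\qquad 1\ge h_1\ge\dots\ge h_m>0$$
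be given. For $j<m$ let $G_j$ be geometric, with $\mathbb P(G_j>k)=\beta_j^k$ for $k=0,1,\dots$, and put $G_m:=1$. Define nonnegative random variables $Z_1,\dots,Z_m$ by
$$\mathbb P(Z_j>x)=h_j\,\mathbb P(a_jG_j>x)\qquad(x\ge0).$$
Further let $Y:=a_1+\dots+a_J$, where $J\in\{0,\dots,m\}$ and $\mathbb P(J\ge j)=h_j\beta_1\cdots\beta_{j-1}$ for $1\le j\le m$. In the model below, $Y$ corresponds to visiting each core once, and $Z_j$ to skipping the first $j-1$ cores and going no further than stage $j$.

**Lemma 4.** For all $B,\varepsilon>0$ there is a finite model with at most two decisions per state, and a state $i$, with the following properties.

a) Some strategy $s$ satisfies $\mathbb P_i^s(C>x)\le\mathbb P(Y>x)$ for all $x\ge0$.

b) For every Markov strategy $s$ there is a probability vector $(\omega_1,\dots,\omega_m)$ such that
$$\mathbb P_i^s\big((1+\varepsilon)C>x\big)\ge\sum_j\omega_j\,\mathbb P(Z_j>x)-\varepsilon\qquad(0\le x\le B).$$

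**Proof.** For $j<m$, let stage $j$ be a valve with core cost $a_j$, return probability $\beta_j$ and $\tau=\varepsilon a_j$. Choose it by lemma 3 for $B$ and $\varepsilon/m$. Stage $m$ is a single state with cost $a_m$, after which the system fades. The state $i$ leads to stage 1 with probability $h_1$. The exit of stage $j$ leads to stage $j+1$ with probability $h_{j+1}/h_j$. These moves cost nothing, and with the remaining probabilities the system fades.

Let $C'$ be the total cost in this model. The model of the lemma is obtained by dividing all costs by $1+\varepsilon$, so that $C'=(1+\varepsilon)C$.

a) The strategy that visits each core once reaches stage $j$ with probability $h_j\beta_1\cdots\beta_{j-1}$. That stage adds at most $(1+\varepsilon)a_j$ to $C'$.

b) Let $\nu_j$ be the probability of entering stage $j$ without having visited a core. For $j<m$, let $E_j$ be the event that this happens and that the system then visits the core of stage $j$ or stays in that stage forever. Let $E_m$ be the event of entering stage $m$ without having visited a core. These events are disjoint, and
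$$\nu_1=h_1,\qquad \nu_{j+1}=\big(\nu_j-\mathbb P(E_j)\big)\frac{h_{j+1}}{h_j},\qquad \mathbb P(E_m)=\nu_m .$$
Hence the numbers $\omega_j:=\mathbb P(E_j)/h_j$ sum to 1.

Draw the $G_j$ in advance, independently of all other randomness, and let the system fade at its $G_j$-th visit to core $j$. Then $E_j$ is independent of $G_j$. On $E_j$ with $j<m$ there are three possibilities.

* The system fades in stage $j$. Then $C'\ge a_jG_j$.
* It stays there forever. Then $C'=\infty$ almost surely.
* It leaves the stage. Then $C'>B$, except on an event of probability at most $\varepsilon/m$.

On $E_m$ we have $C'\ge a_m$. So for $0\le x\le B$,
$$\mathbb P(C'>x)\ge\sum_j\mathbb P(E_j)\,\mathbb P(a_jG_j>x)-\varepsilon.\qquad\square$$

**Theorem 4.** Let $1\le r<\infty$. Let $\gamma(x)=\mathbb P(X>x)$ for a finite nonnegative random variable $X$, and put $H:=\int_0^\infty\gamma^{1/r}$.

a) If $0\le M<H/(4e)$, there is a finite model with at most two decisions per state, and a state $i$, such that

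* some strategy has $\mathbb P_i^s(C>x)\le\gamma(x)$ for all $x\ge0$;
* every Markov strategy has $M_r(i,s)>M$.

b) If $H=\infty$, there is a countable model with the first property in which every Markov strategy has $M_r(i,s)=\infty$.

**Proof.** a) Put $x_j:=\inf\{x\ge0:\gamma(x)\le2^{-jr}\}$ for $j\ge0$, so that $x_0=0$. For $j\ge1$ put $a_j:=x_j-x_{j-1}$ and $b_j:=2^{-j}a_j$. Since $\gamma^{1/r}\le2^{1-j}$ on $[x_{j-1},\infty)$, we have $H\le2\sum_jb_j$. Choose $N$ with $b_1+\dots+b_N>2eM$, and write
$$A_j:=b_j+\dots+b_N,\qquad A_{N+1}:=0.$$
Let $m$ be the first index with $A_{m+1}<A_m/2$. It exists, and $A_1,\dots,A_m$ are positive. Define
$$\beta_j:=\Big(\frac{A_{j+1}}{A_j}\Big)^r\quad(j<m),\qquad h_j:=\Big(\frac{2^{-j}A_1}{A_j}\Big)^r\quad(j\le m).$$
By the choice of $m$, the $h_j$ are nonincreasing. Moreover $h_j\beta_1\cdots\beta_{j-1}=2^{-jr}$. An index $j<m$ with $a_j=0$ has $\beta_j=1$, and we delete it. The remaining data satisfy the hypotheses of lemma 4.

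If $x\ge x_m$, then $\mathbb P(Y>x)=0$. Otherwise let $j$ be the first index with $x_j>x$. Then $\mathbb P(Y>x)=2^{-jr}<\gamma(x)$. So lemma 4a) gives the first property.

Next we bound the $L^r$-norms of the $Z_j$. For the last stage,
$$\|Z_m\|_r=h_m^{1/r}a_m=A_1b_m/A_m>A_1/2 .$$
For a remaining index $j<m$ put $t:=\ln(A_j/A_{j+1})$. Then $0<t\le b_j/A_{j+1}\le2b_j/A_j$. We have $\mathbb P(G_j>1/t)\ge\beta_j^{1/t}=e^{-r}$, so $\|G_j\|_r\ge1/(et)$. Consequently
$$\|Z_j\|_r=\frac{A_1b_j}{A_j}\,\|G_j\|_r\ge\frac{A_1}{2e}.$$
Thus all these norms exceed $M$.

Choose $B$ so large that $\mathbb E\min\{Z_j,B\}^r>M^r$ for all $j$. Multiply the inequality of lemma 4b) by $rx^{r-1}$ and integrate over $[0,B]$. For every Markov strategy this gives
$$(1+\varepsilon)^r\,\mathbb E_i^sC^r\ge\min_j\mathbb E\min\{Z_j,B\}^r-\varepsilon B^r .$$
The second property follows for small $\varepsilon$.

b) For $n=1,2,\dots$ take the model of a) with $M=4^n$. Add an initial state of cost zero that leads to the $n$-th model with probability $2^{-n}$. The tail bound is preserved under mixing. Every Markov strategy has $\mathbb E C^r\ge2^{-n}4^{nr}$ for all $n$. □

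Let $\Gamma_{\rm stat}(\alpha)$ be the supremum of $\inf_fR_\alpha(i,f)/\inf_sR_\alpha(i,s)$ over all models and states for which the denominator is positive and finite. Define $\Gamma_{\rm Markov}(\alpha)$ in the same way, with Markov strategies in the numerator.

**Theorem 5.** Let $N\ge2$ be an integer.

a) For $0<\alpha<1$,
$$\frac N{1+N\alpha^{1/(N-1)}}\le\Gamma_{\rm Markov}(\alpha)\le\Gamma_{\rm stat}(\alpha)\le\min_{t>0}\Big\{\frac{\ln(1/\alpha)-1+\alpha}t+e^t\Big\}.$$
As $\alpha\to0$, both $\Gamma_{\rm Markov}(\alpha)$ and $\Gamma_{\rm stat}(\alpha)$ equal $(1+o(1))\ln(1/\alpha)/\ln\ln(1/\alpha)$.

b) For $0<q<1$, $1<\lambda<N$ and $\eta>0$ there is a finite model with a state $i$ such that some strategy has $\mathbb P_i^s(C>1)\le q$, while every Markov strategy has $\mathbb P_i^s(C>\lambda)\ge q^{1-1/N}-\eta$.

**Proof.** For $0<\beta<1$ apply lemma 4 with
$$m=2,\quad a_1=1,\quad a_2=N,\quad \beta_1=\beta,\quad h_1=1,\quad h_2=\beta^{N-1},\quad B=N.$$
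The variable $Y$ equals $1+N$ with probability $\beta^N$, and 1 otherwise. Both $Z_1$ and $Z_2$ are at least $N$ with probability $\beta^{N-1}$. So every Markov strategy satisfies
$$\mathbb P_i^s\big((1+\varepsilon)C>x\big)\ge\beta^{N-1}-\varepsilon\qquad(0\le x<N).\tag{8}$$
Taking $\beta=q^{1/N}$ and $\varepsilon$ small proves b).

For a) take $\beta=\alpha^{1/(N-1)}$ and $\varepsilon<\alpha$. The strategy of lemma 4a) has $R_\alpha\le1+N\beta$. By (8), every Markov strategy has $R_\alpha\ge N(1-\varepsilon/\alpha)/(1+\varepsilon)$. In particular the optimum is positive, by theorem 2. Letting $\varepsilon\to0$ gives the first inequality. The second is trivial and the third is theorem 2.

Finally put $L:=\ln(1/\alpha)$ and let $L\to\infty$. In the lower bound take $N=1+\lfloor L/\ln L\rfloor$. Then $\alpha^{1/(N-1)}\le1/L$, so the denominator tends to 1. In the upper bound take $t=\ln L-2\ln\ln L$. Then $e^t=L/(\ln L)^2$ and $L/t=(1+o(1))L/\ln L$. □

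## 5. Extensions and remarks

Since theorems 1 and 4 hold for every cost distribution, they decide which moment conditions survive the loss of memory.

**Corollary.** Let $1<r<\infty$, and let $f$ be the policy of theorem 1.

a) If $r<r'<\infty$, then $M_r(i,f)\le\frac{r'}{r'-r}\inf_sM_{r'}(i,s)$ for all $i$.

b) Let $\varphi(x)=\int_0^x\varphi'$, where $\varphi':[0,\infty)\to[1,\infty)$ is nondecreasing and right-continuous. If
$$\int_0^\infty\varphi'(x)^{-1/(r-1)}dx<\infty,$$
then $\mathbb E_i^s\varphi(C)<\infty$ for some strategy $s$ implies $M_r(i,f)<\infty$. If the integral diverges, there is a model in which some strategy has $\mathbb E_i^s\varphi(C)<\infty$ and every Markov strategy has an infinite $r$-th moment.

c) Let $Q\ge1$. If some strategy has $M_r(i,s)\le1$ and $C\le Q$ almost surely, then $M_r(i,f)\le1+(\ln Q)^{1-1/r}$. There is a finite model with such a strategy in which every Markov strategy has $M_r>\frac1{16}(1+\ln Q)^{1-1/r}$.

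**Proof.** a) Insert Markov's inequality $\mathbb P_i^s(C>x)\le\min\{1,(M_{r'}(i,s)/x)^{r'}\}$ in (1).

b) Put $h:=(\varphi')^{-1/(r-1)}$. For a tail function $\gamma$, Hölder's inequality gives
$$\int\gamma^{1/r}\le\Big(\int\gamma\varphi'\Big)^{1/r}\Big(\int h\Big)^{1-1/r}.$$
With theorem 1 this proves the first statement. If $\int h=\infty$, put $V(x):=1+\int_0^xh$ and $\gamma:=(h/V)^r$. Then $\int\gamma\varphi'=\int hV^{-r}<\infty$, whereas $\int\gamma^{1/r}=\int h/V=\infty$. Apply theorem 4b).

c) For the upper bound split the integral in (1) at 1, and use
$$\int_1^Q\gamma^{1/r}\le\Big(\int_1^Qx^{r-1}\gamma(x)\,dx\Big)^{1/r}(\ln Q)^{1-1/r}.$$
For the lower bound take $\gamma(x):=(1+r\ln Q)^{-1}\min\{1,x^{-r}\}$ on $[0,Q)$, and zero elsewhere. This distribution has $r$-th moment 1, and $H\ge r^{-1/r}(1+\ln Q)^{1-1/r}$. Since $4e\,r^{1/r}<16$, theorem 4a) applies. □

For example, a strategy with $\mathbb E\,C^2\ln^{1+\varepsilon}(2+C)<\infty$, where $\varepsilon>0$, can always be replaced by a stationary strategy with a finite second moment. For $\varepsilon=0$ there need not even be such a Markov strategy.

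The iteration supplies bounds on both sides, as in [15]. For the gauge of theorem 1, each $w_n(i)^{1/r}$ is a lower bound for the right side of (1), whatever the strategy. Each $v$ with $L_fv\le v$ certifies that $M_r(i,f)\le v(i)^{1/r}$.

Theorems 1–3 also cover a finite horizon and discounted sums of costs. One includes the time in the state, and the policy obtained is a nonrandomized Markov strategy for the original problem.

Finiteness of the decision sets was used only in lemma 1a), but it cannot simply be dropped. With one state, no fading and decisions of cost $1,\frac12,\frac13,\dots$, every policy has infinite cost, although finite cost is attainable.

Three questions remain open. The valves use long waits at zero cost, so our lower bounds do not determine the price of Markov strategies for a prescribed horizon or discount factor. We have not found the best constant in theorem 4. Finally, the exponent in theorem 3 has been shown to be sharp only as $\lambda$ increases to an integer.
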